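\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof That Inheritable Screening Can Sustain Conditional Cooperation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Holdahl and Wu study the evolution of conditional cooperators and non-cooperators who play a sequential prisoner's dilemma with private types. In each period, a myopic utilitarian institution decides whether to separate the types by the smallest effective entry fee. We give a short proof of their main result, with the same thresholds. Provided that reproduction rates are positive, as their dynamics require, non-cooperators dominate from every initial state when the inherited discount on the fee is small. Conditional cooperators do so when both the discount and their psychological benefit of cooperating are large. One identity replaces the original case analysis: under the institution's optimal policy, the fitness advantage of a conditional cooperator equals the discount she receives minus half the gain from betraying a cooperator.
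\end{abstract}

\section{Introduction}

Many people are willing to cooperate as long as others do \citep{FGF2001}. Whether such a disposition can survive selection is a natural question for the indirect evolutionary approach of \citet{GY1992}, in which agents act on their preferences but reproduce according to their material payoffs. The answer turns on information. Trustworthy agents can prosper when they are recognizable, and they lose this advantage when they are not \citep{GK1998}. More generally, random matching with hidden preferences favors materially self-interested behavior \citep{OV2001,DEY2007}.

A costly entry requirement can supply the missing information, as it does in the religious groups of \citet{Iannaccone1992}. \citet{HW2023}, henceforth HW, build this idea into a two-type model of preference evolution. An institution that maximizes current total utility may sell a label at the lowest price that deters non-cooperators, and the children of label holders receive a discount. The main result of HW, their Proposition 2, says that a small discount leads to domination by non-cooperators, while a large discount together with a strong taste for mutual cooperation leads to domination by conditional cooperators. Their proof, the only one we know of, computes welfare on three intervals of population shares and then works through nine combinations of parameters.

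We prove the same result from the primitives of the model in two steps. First, we compare welfare by counting pairs, grouped once by the first mover's type and once by the second mover's. The first grouping shows, with no computation, that the institution screens unless every first mover would cooperate anyway. The second gives its exact decision rule in one line. Next, we observe that under this rule the fitness gap between the types is always the discount received minus a fixed constant. Both halves of the result can be read off this identity. The argument never needs to know when a conditional cooperator would start to trust a stranger, and it never computes either type's average payoff under random matching.

The model, the result and all thresholds belong to HW. The two values taken by the fitness gap also appear, separately, in their appendix. Our contribution is the shorter argument. Its interpretation draws on a standard idea from signaling theory, namely that least-cost separation leaves the imitating type indifferent \citep{Spence1973,Riley1979}. Stability of matchings is understood as in \citet{GS1962} and \citet{Echenique2013}. For a general treatment of preference evolution with stable matching, see \citet{WW2026}.

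Section \ref{sec:model} recalls the model, Section \ref{sec:analysis} states and explains the results, and Section \ref{sec:conclusion} offers closing remarks. The Appendix contains complete proofs, which use no outside result.

\section{The Model}\label{sec:model}

\subsection{Basic Setup}

A continuum of agents consists of a mass $x>0$ of conditional cooperators (type $\theta$) and a mass $y>0$ of non-cooperators (type $\tau$). Write $q=x/(x+y)$. Agents form pairs, and a fair coin decides who is player 1. Player 1 chooses $C$ or $D$. Player 2 observes the choice and answers with $C$ or $D$. Material payoffs, with one's own action listed first, are
\[
T=\pi(D,C)\;>\;R=\pi(C,C)\;>\;P=\pi(D,D)\;>\;S=\pi(C,D).
\]
The utility of a $\tau$-type is her material payoff. A $\theta$-type receives in addition $\alpha>T-R$ when the outcome is $(C,C)$. Thus, as player 2, a $\tau$-type always defects and a $\theta$-type copies player 1. An indifferent player 1 chooses $C$. Note that $R+\alpha$ is the highest utility available in the game, and that only a $\theta$-type can attain it.

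\subsection{Evolution}

Children have the type of their parent. If $F_\theta(t)$ and $F_\tau(t)$ are the average material payoffs in period $t$, net of any transfers, then
\[
x_{t+1}=x_tF_\theta(t),\qquad y_{t+1}=y_tF_\tau(t),\qquad x_0,y_0>0.
\]
We assume throughout that these reproduction rates are positive. HW leave this implicit, but it is needed for the masses to stay positive.

\begin{definition}
Type $\theta$ \textbf{dominates} if $x_t/y_t\to\infty$, and type $\tau$ \textbf{dominates} if $y_t/x_t\to\infty$. The population is in a \textbf{steady state} at $t$ if $F_\theta$ and $F_\tau$ equal one common constant from period $t$ on.
\end{definition}

\section{Analysis}\label{sec:analysis}

\subsection{Complete Information}

When types are known, player 1 chooses $C$ against a $\theta$-type and $D$ against a $\tau$-type. Agents can also choose their partners. A matching is \emph{stable} if no positive mass of agents can form new pairs in which both partners are strictly better off.

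\begin{lemma}\label{lem:match}
With known types, the only stable matching pairs each agent with her own type. The $\theta$-pairs play $(C,C)$ and the $\tau$-pairs play $(D,D)$.
\end{lemma}

\subsection{Incomplete Information}

When types are hidden, matching is uniformly random and $q$ is common knowledge. A $\tau$-type player 1 gets $qR+(1-q)S$ from $C$ and $P$ from $D$. She therefore chooses $C$ exactly when
\begin{equation}\label{eq:trust}
q\ \ge\ \Delta_\tau:=\frac{P-S}{R-S}.
\end{equation}
A $\theta$-type values $C$ more and $D$ equally, so under \eqref{eq:trust} every player 1 chooses $C$. We will not need to know what a $\theta$-type player 1 does when \eqref{eq:trust} fails.

\subsection{Institutional Screening}

In each period, an institution chooses whether to screen ($z_t=1$) or not ($z_t=0$), so as to maximize the total utility of the current generation. Without screening, play is as in Section 3.2. With screening, the institution sells a public label that only $\theta$-types buy, and play is as in Lemma \ref{lem:match}. The revenue is handed back as an equal rebate to all agents, so fees do not affect total utility. Put
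\[
\Delta_W:=\frac{T+S-2P}{\alpha}.
\]

\begin{lemma}\label{lem:policy}
If $q<\Delta_\tau$, the institution strictly prefers to screen. If $q\ge\Delta_\tau$, screening changes the average utility of a pair by $(1-q)\,\alpha\,(q-\Delta_W)$. Hence $z_t=0$ is possible only when $\Delta_\tau\le q_t\le\Delta_W$.
\end{lemma}

The fee depends on the expected gain from betraying a trusting partner. An agent is player 2 half of the time, so this gain is
\[
g:=\tfrac12(T-R)>0.
\]
Agents read the label as proof of type $\theta$ and its absence as proof of type $\tau$. An indifferent $\tau$-type does not buy it.

\begin{lemma}\label{lem:fee}
The smallest fee that separates the types is $\delta:=R+g-P$.
\end{lemma}

The institution sets this fee. Children of label holders receive a discount $p\delta$, where $p\in[0,1]$. The discount reaches only $\theta$-types, so it preserves separation. As in HW's proof, we let $\theta$-types pay $(1-p)\delta$ in every screening period.\footnote{The conclusions of Proposition \ref{prop:main} that hold for every initial state remain true if agents whose parents had no label must pay in full. In part (1), this only widens the lead of type $\tau$. In part (2) with $\alpha>\bar\alpha$, the institution always screens, so only period $0$ is affected.} Define
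\[
\Delta_p:=\frac{g}{\delta}=\frac{T-R}{R+T-2P}\in(0,1),
\qquad
\bar\alpha:=\frac{T+S-2P}{\Delta_\tau}.
\]

\begin{proposition}\label{prop:main}
Let the institution choose $z_t$ optimally and screen with the fee $\delta$, and let reproduction rates be positive. Then in every period
\begin{equation}\label{eq:gap}
F_\theta(t)-F_\tau(t)=z_t\,p\,\delta-g.
\end{equation}
Consequently:
\begin{itemize}
\item[(1)] If $p<\Delta_p$, type $\tau$ dominates from every initial state.
\item[(2)] If $p>\Delta_p$ and $\Delta_W<\max\{\Delta_\tau,q_0\}$, type $\theta$ dominates. In particular, if $p>\Delta_p$ and $\alpha>\bar\alpha$, it dominates from every initial state.
\end{itemize}
If the institution screens whenever it is indifferent, the inequalities on $\Delta_W$ and $\alpha$ in (2) may be taken to be weak.
\end{proposition}

This contains Proposition 2 of HW, with the thresholds obtained in their proof. That proof includes the boundary $\alpha=\bar\alpha$ by having the institution screen at every state, which is the tie-breaking rule in our last sentence.

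Identity \eqref{eq:gap} has a simple meaning. A non-cooperator always earns what she would earn by imitating a conditional cooperator up to the last move and then defecting. Without screening, this is what she actually does. With screening, the minimal fee leaves her indifferent about doing it. The final defection gains her $g$, and the only thing she cannot imitate is the inherited discount.

The same identity gives the statements about steady states in HW's proof. It also shows that neither inequality on $p$ can be weakened.

\begin{proposition}\label{prop:steady}
Under the assumptions of Proposition \ref{prop:main}, steady states exist only if $p=\Delta_p$. In that case they are the states at which the institution keeps screening: those with $q<\Delta_\tau$, those with $q>\Delta_W$, and those with $q=\Delta_W\ge\Delta_\tau$ if the tie there always goes to screening. Moreover, when $p=\Delta_p$ every path reaches a steady state in finite time, so neither type dominates.
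\end{proposition}

\section{Conclusion}\label{sec:conclusion}

In the model of HW, separation at the minimal fee does nothing by itself for the relative fitness of conditional cooperators. With $p=0$, they trail by exactly $g$ whether or not the institution chooses to screen. Their only source of advantage is the inherited discount. The psychological benefit $\alpha$ enters the fitness gap only through the institution's decision, which determines whether that discount is received. This division of roles is what makes a short proof possible. Our condition on $\Delta_W$, like that of HW, is sufficient for domination by conditional cooperators. We make no claim that it is necessary.

\section*{Appendix}

\subsection*{Proofs}

\noindent\textbf{Proof of Lemma \ref{lem:match}:}
A $\theta$-type gets her maximal utility $R+\alpha$ with a $\theta$-partner and less in expectation with a $\tau$-partner. So $\theta$-types in mixed pairs would leave to join each other. If there are no mixed pairs, no $\theta$-type can gain, and $\tau$-types gain nothing by rematching among themselves. \textit{Q.E.D.}

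\bigskip

\noindent\textbf{Proof of Lemma \ref{lem:policy}:}
With screening, a share $1-q$ of the pairs has total utility $2P$, and the remaining pairs have the maximum $2(R+\alpha)$. We compare random matching with this benchmark.

If $q<\Delta_\tau$, group the pairs by the type of \emph{player 1}. The share $1-q$ in which she is a $\tau$-type plays $(D,D)$ and gets $2P$. The remaining pairs get at most the maximum, and those with a $\tau$-type player 2 get less. So screening is strictly better.

If $q\ge\Delta_\tau$, every player 1 chooses $C$. Group the pairs by the type of \emph{player 2}. The share $1-q$ in which she is a $\tau$-type gets $T+S$ in place of $2P$. The remaining pairs play $(C,C)$ and get the maximum, except that $\alpha$ is lost when player 1 is a $\tau$-type, which happens in a share $q(1-q)$ of all pairs. So screening gains
\[
q(1-q)\alpha-(1-q)(T+S-2P)=(1-q)\,\alpha\,(q-\Delta_W).\qquad\textit{Q.E.D.}
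\]

\medskip

\noindent\textbf{Proof of Lemma \ref{lem:fee}:}
Without the label, an agent of either type meets a $\tau$-type who defects in both roles, and she gets $P$. With the label, she meets a $\theta$-type who trusts her. A $\tau$-type then gets $\frac12(R+T)=P+\delta$, so she is deterred exactly when the fee is at least $\delta$. A $\theta$-type gets $R+\alpha>T>P+\delta$, so she is willing to pay $\delta$. \textit{Q.E.D.}

\bigskip

\noindent\textbf{Proof of Proposition \ref{prop:main}:}
If $z_t=0$, then $q_t\ge\Delta_\tau$ by Lemma \ref{lem:policy}, so every player 1 chooses $C$. The two types earn the same as player 1, while as player 2 they earn $R$ and $T$. The gap is therefore $-g$. If $z_t=1$, the rebate cancels and the gap is $R-(1-p)\delta-P=p\delta-g$. This proves \eqref{eq:gap}.

Both rates lie in $(0,T]$. Indeed, no material payoff in the game exceeds $T$, and under screening the rebate is at most the fee paid, so that $F_\theta\le R$ and $F_\tau\le P+\delta<T$. Hence, whenever one type's rate exceeds the other's by at least $\varepsilon>0$, its mass relative to the other's is multiplied by at least $1+\varepsilon/T$. A type that leads by a fixed $\varepsilon$ in every period therefore dominates.

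(1) By \eqref{eq:gap}, type $\tau$ leads by at least $g-p\delta>0$ in every period.

(2) Suppose that $q_t\ge q_0$. By Lemma \ref{lem:policy}, $z_t=0$ would require $\max\{\Delta_\tau,q_0\}\le q_t\le\Delta_W$, contrary to the hypothesis. So $z_t=1$, type $\theta$ leads by $p\delta-g>0$, and $q_{t+1}>q_t$. By induction, it has this lead in every period. If ties go to screening, $z_t=0$ requires $q_t<\Delta_W$, so the weak inequality suffices. Finally, $\alpha>\bar\alpha$ is equivalent to $\Delta_W<\Delta_\tau$, and likewise for the weak inequalities. \textit{Q.E.D.}

\bigskip

\noindent\textbf{Proof of Proposition \ref{prop:steady}:}
By \eqref{eq:gap}, the two rates are equal exactly when $z_t=1$ and $p=\Delta_p$. In that case $q_{t+1}=q_t$, and under screening the rates depend on the state only through $q_t$. So a state is steady exactly when $p=\Delta_p$ and the institution keeps screening there. Lemma \ref{lem:policy} lists these states.

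Now let $p=\Delta_p$. A period with screening leaves $y_t/x_t$ unchanged. A period without it multiplies $y_t/x_t$ by at least $1+g/T$, and can occur only while $q_t\ge\Delta_\tau>0$. Hence there are only finitely many periods without screening. \textit{Q.E.D.}

\end{document}
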